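# Transformational Equivalence for All Policy Graphs and All Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Haney, Machanavajjhala and Ding showed that Blowfish privacy under a tree policy is equivalent to differential privacy on a transformed database. When the policy graph has cycles, their equivalence either covers only matrix mechanisms or multiplies $\epsilon$ by a factor that can reach the domain size $k$. We prove the equivalence for every connected policy graph and every mechanism. The error guarantees achievable under Blowfish privacy are exactly those achievable under differential privacy for the transformed problem, with the same $\epsilon$ and $\delta$.

The proof randomizes the transformation. In black-box form, it raises $\epsilon$ by any chosen $\eta>0$ and adds at most $2\beta/\eta$ records in expectation, where $\beta$ is the number of independent cycles. For every graph this is optimal within a factor $2+o(1)$ as $\eta\to0$. A second transformation keeps the database nearly as small as possible and multiplies $\epsilon$ by $O(\log k)$, which is optimal in the worst case.

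## 1. Introduction

Differential privacy [4] protects every change to a record equally. Blowfish privacy [9] lets a data owner list the changes that need protection as the edges of a *policy graph* $G$. This can greatly reduce error, provided that good mechanisms for the policy can be found.

Haney, Machanavajjhala and Ding [7] obtain such mechanisms from differentially private ones. They replace a workload $W$ by $WP$, where $P$ is an incidence matrix of $G$, and a database $x$ by a fixed solution $y$ of $Py=x$. Their main theorem, *transformational equivalence*, says that privacy and error are preserved if $G$ is a tree or if the mechanism is a matrix mechanism. In other cases they pass to a spanning tree and multiply $\epsilon$ by its stretch $\ell$.

They identify two obstacles to going further. Deterministic transformations can fail on general graphs, and random tree embeddings control the privacy loss only in expectation. We get past both.

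**Overview of Our Results.** We choose the solution of $Py=x$ at random. Let $\|x\|_G$ be the least $L_1$ norm of a solution, and let $\beta=|E|-|V|+1$. Table 1 compares the guarantees.

| Result | Graphs | Mechanisms | Blowfish parameter | Size of transformed database |
|---|---|---|---|---|
| [7, Thm. 4.3] | trees | all | $\epsilon$ | $\Vert x\Vert_G$ |
| [7, Thm. 4.1] | all | matrix | $\epsilon$ | fractional in general |
| [7, Cor. 4.6] | all | all | $\ell\epsilon$, with $\ell$ up to $k$ | $\le\ell\Vert x\Vert_G$ |
| Theorem 4.2(c) | all | all | $\epsilon$ | (existence statement) |
| Theorem 4.2(a) | all | all | $\epsilon+\eta$ | $\le\Vert x\Vert_G+2\beta/\eta$ in expectation |
| Theorem 4.5 | all | all | $O(\gamma^{-1}\epsilon\log k)$ | $\le(1+\gamma)\Vert x\Vert_G$ always |

*Table 1: Blowfish guarantees obtained from $\epsilon$-differential privacy.*

We also prove that these costs are necessary. A black-box transformation with $\eta=0$ exists only for trees, and about $\beta/\eta$ extra records are needed on every other graph when $\eta$ is small (Theorem 4.6). For every graph, we determine the exact factor lost as $\epsilon\to0$ when the transformed size must stay bounded (Theorem 4.7). This factor can be $\Omega(\log k)$.

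**Organization.** Sections 2 and 3 fix notation. Section 4 presents the equivalence theorems and the lower bounds, and Section 5 derives new mechanisms. The longer proofs are in the appendices.

**Related Work.** Blowfish privacy is closely related to metric privacy [3]. Later work designs mechanisms directly, for linear queries [11, 12] and for data synthesis [10]. We know of no general reduction to differential privacy that improves on [7].

The closest earlier idea is that of Bhaskara et al. [1]. They make the noise of a mechanism for linear queries independent of the data by averaging over inputs, at a constant-factor cost in $\epsilon$. Such averaging goes back to the Hunt–Stein theorem, and it already suggests our Corollary 4.3 on worst-case error. We average only over the solutions of $Py=x$, which preserves dependence on $x$ and applies to nonlinear tasks. The weights are those of the exponential and $K$-norm mechanisms [16, 8].

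Averaging the random trees of Fakcharoenphol, Rao and Talwar [5] gives an $\ell_1$-oblivious routing of quality $O(\log k)$; see [13]. This suffices for mechanisms that accept real vectors, but a fractional routing does not produce a database. Theorem 4.5 produces an integer database with exactly the right query answers. At small distances its proof borrows the random radii and telescoping ball sizes of [2, 5].

## 2. Preliminaries

**Databases and Workloads.** A database is a histogram $x$, and a workload is a matrix $W$ with true answer $Wx$. We write $\mathbf 1_i$ for a standard basis vector, $t_+=\max(t,0)$ and $t_-=(-t)_+$.

**Differential Privacy.** Given a symmetric neighbor relation, a mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if
$$\Pr[\mathcal M(z)\in S]\le e^\epsilon\Pr[\mathcal M(z')\in S]+\delta$$
for all neighbors $z,z'$ in its domain and all events $S$. We assume $\epsilon>0$ and omit $\delta$ when it is zero. *Differential privacy* is the case of integer vectors, with neighbors at $L_1$ distance 1.

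Negative entries cause no difficulty. Give each domain value a positive and a negative copy, and read $y$ as $|y[i]|$ records of the appropriate copy of value $i$. This database has $\|y\|_1$ records, and vectors at distance 1 give neighboring databases.

**Measuring Errors.** Outputs lie in a Polish space. A *task* is a function $\mathrm{err}(z,o)\ge0$ whose sublevel sets in $o$ are compact. The error of $\mathcal M$ at $z$ is $\mathbb E\,\mathrm{err}(z,\mathcal M(z))$. This covers $\|o-Wz\|^p$ for any norm and $p>0$, and any finite loss on a finite output set.

**Lemma 2.1.** *Let sets $Z_j$ increase to a countable set $Z$. Suppose $\mathcal M_j$ is $(\epsilon_j,\delta)$-private on $Z_j$, with error at most $\alpha(z)<\infty$ at each $z\in Z_j$, and $\epsilon_j\to\epsilon$. Then some $(\epsilon,\delta)$-private mechanism on $Z$ has error at most $\alpha(z)$ at each $z$.*

*Proof.* By Markov's inequality, the laws of $\mathcal M_j(z)$ are tight for each $z$. By Prokhorov's theorem, a diagonal subsequence converges weakly for all $z$. The error bounds pass to the limit by lower semicontinuity.

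For neighbors $z,z'$ and continuous $\phi$ with values in $[0,1]$, we have $\mathbb E\phi(\mathcal M_j(z))\le e^{\epsilon_j}\mathbb E\phi(\mathcal M_j(z'))+\delta$. This also passes to the limit. It extends to indicators of Borel sets by approximation in $L_1$ of the sum of the two limit laws. ∎

## 3. Blowfish Privacy

A policy graph is a connected simple graph $G=(V,E)$ with a root $\bot$, $k\ge2$ other vertices and $m$ edges. An edge at $\bot$ protects the presence of a record. When the database size $n$ is public, an ordinary value serves as the root and its count is omitted, as in [7]. We write $d$ for distance in $G$ and put $D=\max_v d(v,\bot)$.

Orient the edges arbitrarily and set $\mathbf 1_\bot=0$. Define the $k\times m$ matrix $P$ by $P\mathbf 1_e=\mathbf 1_v-\mathbf 1_u$ for $e=(u,v)$. It is totally unimodular and has rank $k$. Its kernel, the space of *circulations*, has dimension $\beta=m-k$.

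Let $X\subseteq\mathbb Z^k$ be the set of allowed databases. Typically $X$ is $\mathbb N^k$, or its subset with at most $n$ records.

**Definition 3.1.** Databases $x,x'\in X$ are *Blowfish neighbors* if $x'=x+Pb$ for some $b=\pm\mathbf 1_e$. A mechanism is *$(\epsilon,\delta,G)$-Blowfish private* if it is $(\epsilon,\delta)$-private for this relation.

**The Transformed Problem.** Let $X_G=\{y\in\mathbb Z^E:Py\in X\}$. A task on $X$ gives the task $\mathrm{err}(Py,o)$ on $X_G$. For a workload $W$, this is the task of answering $WP$.

Put $\|x\|_G=\min\{\|y\|_1:y\in\mathbb R^E,\ Py=x\}$. For $x\ge0$,
$$\|x\|_G=\sum_v x[v]\,d(v,\bot).\tag{1}$$
Shortest paths give the upper bound. The lower bound holds because $d(\cdot,\bot)$ changes by at most 1 along an edge.

## 4. Transformational Equivalence

**Definition 4.1.** A *lift* is a randomized map $K:X\to\mathbb Z^E$ with $PK(x)=x$ always. It is *$(\epsilon,\epsilon')$-sound* if $\mathcal M\circ K$ is $(\epsilon',G)$-Blowfish private for every $\epsilon$-differentially private $\mathcal M$ on $\mathbb Z^E$.

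The randomness of a lift is kept secret. Every lift preserves all true answers, since $(WP)K(x)=Wx$.

### 4.1 Equivalence for General Graphs and Mechanisms

We need a lift with the following two properties. It is constructed in Section 4.4.

**Lemma 4.1.** *For every $\eta>0$ there is a lift $K_\eta$ on $\mathbb Z^k$ such that, for all $x$, $y$ and $b=\pm\mathbf 1_e$,*
$$\Pr[K_\eta(x+Pb)=y+b]\le e^\eta\Pr[K_\eta(x)=y],\tag{2}$$
$$\mathbb E\|K_\eta(x)\|_1\le\|x\|_G+2\beta/\eta.\tag{3}$$

**Theorem 4.2.** *Fix any connected policy graph $G$, any $X\subseteq\mathbb Z^k$ and any task.*

*(a) If $\mathcal M$ is $(\epsilon,\delta)$-differentially private on $X_G$, then $\mathcal M\circ K_\eta$ is $(\epsilon+\eta,\delta,G)$-Blowfish private. Its error at $x$ is the expectation of the error of $\mathcal M$ at $K_\eta(x)$.*

*(b) If $\mathcal B$ is $(\epsilon,\delta,G)$-Blowfish private, then $\mathcal M(y)=\mathcal B(Py)$ is $(\epsilon,\delta)$-differentially private on $X_G$. Its error at $y$ is that of $\mathcal B$ at $Py$, and $\mathcal M\circ K_\eta=\mathcal B$.*

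*(c) For every $\alpha:X\to[0,\infty)$, the following are equivalent:*

- *Some $(\epsilon,\delta,G)$-Blowfish private mechanism has error at most $\alpha(x)$ at every $x\in X$.*
- *Some $(\epsilon,\delta)$-differentially private mechanism has error at most $\alpha(Py)$ at every $y\in X_G$.*

*Proof.* (a) Let $x$ and $x'=x+Pb$ be neighbors. Fix an event $S$ and put $p(y)=\Pr[\mathcal M(y)\in S]$. Summing over integer $y$ with $Py=x$,
$$\begin{aligned}\mathbb E\,p(K_\eta(x'))&=\sum_y\Pr[K_\eta(x')=y+b]\,p(y+b)\\&\le\delta+e^\epsilon\sum_y\Pr[K_\eta(x')=y+b]\,p(y)\\&\le\delta+e^{\epsilon+\eta}\,\mathbb E\,p(K_\eta(x)),\end{aligned}$$
where the last step is (2). The error claim follows from $PK_\eta(x)=x$.

(b) The map $P$ takes vectors at distance 1 to Blowfish neighbors. The other claims follow from the definitions.

(c) Part (b) gives one direction. For the other, part (a) shows that $\mathcal M\circ K_{1/j}$ is $(\epsilon+1/j,\delta,G)$-Blowfish private with error at most $\alpha(x)$ at $x$. Apply Lemma 2.1. ∎

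For a tree, the only lift is $P^{-1}x$, and (2) holds with $\eta=0$. This recovers the tree theorem of [7]. Their negative result is not contradicted, since it concerns one mechanism used on both sides of a deterministic map.

For worst-case error, the transformed problem can be posed on ordinary histograms.

**Corollary 4.3.** *Fix $G$, $W$, $\epsilon$ and $\delta$, and measure error by a positive power of any norm. The optimal worst-case error for $W$ on $\mathbb N^k$ under $(\epsilon,\delta,G)$-Blowfish privacy equals that for $WP$ on $\mathbb N^E$ under $(\epsilon,\delta)$-differential privacy.*

*Proof.* Let $\mathbf j$ be the all-ones vector. Given $\mathcal B$ on $\mathbb N^k$ and $t\in\mathbb N$, the mechanism $\mathcal B(x+t\mathbf j)-tW\mathbf j$ has the same privacy and worst-case error on $\{x\ge-t\mathbf j\}$. By Lemma 2.1, the optima on $\mathbb N^k$ and $\mathbb Z^k$ agree. The same holds for $\mathbb N^E$ and $\mathbb Z^E$. Now apply Theorem 4.2(c) with $X=\mathbb Z^k$ and constant $\alpha$. ∎

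### 4.2 Size-Preserving Equivalence

The $2\beta/\eta$ extra records can hurt a mechanism that relies on its input being small. We next give a lift with no additive overhead. In this subsection and the next, $X$ is $\mathbb N^k$ or its subset with at most $n\ge1$ records.

Call a positive function $F$ *$\epsilon$-smooth* if $|\ln F(y)-\ln F(y')|\le\epsilon\|y-y'\|_1$ for all $y,y'$. An $\epsilon$-smooth function on a subset of $\mathbb Z^E$ extends to all of $\mathbb Z^E$, by McShane's formula $\inf_{y'}F(y')e^{\epsilon\|y-y'\|_1}$.

**Lemma 4.4.** *A lift $K$ is $(\epsilon,\epsilon')$-sound if and only if*
$$\mathbb E F(K(x'))\le e^{\epsilon'}\,\mathbb E F(K(x))\tag{4}$$
*for all neighbors $x,x'$ and all $\epsilon$-smooth $F$. In that case it also turns $(\epsilon,\delta)$-differential privacy on $\mathbb Z^E$ into $\big(\epsilon',\frac{e^{\epsilon'}-1}{e^\epsilon-1}\delta,G\big)$-Blowfish privacy.*

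**Theorem 4.5.** *There is an absolute constant $C$ with the following property. For every $G$, $\epsilon>0$ and $\gamma\in(0,1]$, there is an $(\epsilon,\,C\gamma^{-1}\epsilon\log k)$-sound lift with $\|K(x)\|_1\le(1+\gamma)\|x\|_G$ always. It treats records independently and uses $\mathrm{poly}(k)$ real operations per record.*

Both are proved in Appendix A. Theorem 4.5 gives the logarithmic loss that [7] sought from random trees, and it does so under pure privacy.

### 4.3 Optimality of the Transformations

For an edge $e$ on a cycle, let $g_e\ge3$ be the length of the shortest cycle through $e$. Let $g=\min_e g_e$ be the girth. Put $\Gamma=\sum_e1/(g_e-2)$, summed over edges on cycles.

**Theorem 4.6.** *Suppose $G$ has a cycle and $K$ is $(\epsilon,\epsilon+\eta)$-sound, where $\eta\ge0$. Then $\eta>0$ and*
$$\mathbb E\|K(0)\|_1\ge\frac{\beta e^{-\eta D}}{e^\eta-1}-\frac{2\Gamma}{\epsilon}.\tag{5}$$
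*Moreover, $\Gamma\le\min\{3\beta,\ m/(g-2)\}$.*

As $\eta\to0$, the right side is $(1-o(1))\beta/\eta$. Hence (3) is optimal within a factor $2+o(1)$ on every graph. For $\eta\le1/D$ the first term is at least $\beta/(5\eta)$, so the bound is at least $\beta/(10\eta)$ whenever $\eta\le\min\{1/D,\epsilon/60\}$.

Next we ask what is lost if the transformed size may not grow as $\epsilon\to0$. The answer is the $\ell_1$-oblivious routing ratio
$$\rho(G)=\min_{R:\,PR=I}\ \max_e\|RP\mathbf 1_e\|_1 .$$
Let $S(K)$ be the least number that almost surely bounds $\|K(\mathbf 1_v)\|_1$ for all $v\in V$.

**Theorem 4.7.** *Let $G$ be any connected policy graph.*

*(a) Every $(\epsilon,\epsilon')$-sound lift with $S(K)<\infty$ satisfies $(e^{\epsilon'}-1)(1/\epsilon+2S(K))\ge\rho(G)$. Thus, for fixed $L<\rho(G)$, $(\epsilon,L\epsilon)$-soundness forces $S(K)=\Omega(1/\epsilon)$ as $\epsilon\to0$.*

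*(b) For every $L>\rho(G)$, a single lift with $S(K)<\infty$ is $(\epsilon,L\epsilon)$-sound for all sufficiently small $\epsilon$.*

*(c) If $G$ has a cycle, then $\rho(G)\ge1+(g-2)\beta/m$.*

Both theorems are proved in Appendix B. Together they show that on some graphs there is no useful compromise between our two lifts.

**Corollary 4.8.** *There are a constant $c>0$ and infinitely many policy graphs on which the following hold.*

1. *If $\epsilon\le1/\log k$, every $(\epsilon,\epsilon')$-sound lift with $\|K(x)\|_1\le2\|x\|_G$ has $\epsilon'\ge c\epsilon\log k$.*
2. *If $\epsilon\le1/\log^2k$ and $0<\eta\le c\epsilon\log k$, every $(\epsilon,\epsilon+\eta)$-sound lift has $\mathbb E\|K(0)\|_1\ge\beta/(10\eta)\ge k/(5\eta)$.*

*Proof.* There are infinitely many connected 6-regular graphs with girth $\Omega(\log k)$ and diameter $O(\log k)$ [15]. They have $\beta\ge2m/3\ge2k$, so $\rho(G)=\Omega(\log k)$.

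In case 1, $S(K)\le2D=O(1/\epsilon)$. Theorem 4.7(a) gives $e^{\epsilon'}-1=\Omega(\epsilon\log k)$, which suffices because $\epsilon\log k\le1$.

In case 2, a small enough $c$ ensures $\eta\le1/D$ and $\eta\le\epsilon(g-2)/30$. Then $2\Gamma/\epsilon\le\beta/(10\eta)$, and (5) gives the claim. ∎

### 4.4 Construction of $K_\eta$

We sample a real solution of $Py=x$ and round it. The rounding is standard.

**Lemma 4.9.** *For $y\in\mathbb R^E$ with $Py$ integral, there is a random integer vector $\mathrm{rnd}(y)$, within 1 of $y$ in each coordinate, such that*
$$P\,\mathrm{rnd}(y)=Py,\qquad\mathbb E\,\mathrm{rnd}(y)=y,\qquad\mathbb E\|\mathrm{rnd}(y)\|_1=\|y\|_1 .$$
*For integer $b$, the vectors $\mathrm{rnd}(y+b)$ and $\mathrm{rnd}(y)+b$ have the same law.*

*Proof.* Let $t=y-\lfloor y\rfloor$. The polytope $\{z\in[0,1]^E:Pz=Pt\}$ has integer vertices, since $Pt$ is integral and $P$ is totally unimodular. Write $t$ as a convex combination of these vertices, using the coefficient vector of least Euclidean norm. Draw a vertex with those probabilities and add $\lfloor y\rfloor$.

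The draw depends only on $t$, which gives the last claim. The norm identity holds because $|\cdot|$ is affine between consecutive integers. ∎

*Proof of Lemma 4.1.* Assume $\beta\ge1$, since the tree case is immediate. On the $\beta$-dimensional affine space $A_x=\{y\in\mathbb R^E:Py=x\}$, draw $Y$ with density $p_x(y)\propto e^{-\eta\|y\|_1/2}$. Set $K_\eta(x)=\mathrm{rnd}(Y)$.

Translation by $b$ maps $A_x$ onto $A_{x+Pb}$, preserves volume and changes norms by at most 1. The weights and their integral therefore each change by a factor of at most $e^{\eta/2}$. Hence $p_{x+Pb}(y+b)\le e^\eta p_x(y)$. Rounding commutes with this translation, so (2) follows.

For (3) we use a standard convexity estimate. Let $y^*$ minimize the norm on $A_x$. For circulations $c$, put $h(c)=\frac\eta2(\|y^*+c\|_1-\|x\|_G)$. This function is convex and $h(0)=0$, so $h(tc)\le t\,h(c)$ for $0<t<1$. Thus
$$\int e^{-t\,h(c)}\,dc\le\int e^{-h(tc)}\,dc=t^{-\beta}\int e^{-h(c)}\,dc .$$
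Equivalently, $\mathbb Ee^{(1-t)h(Y-y^*)}\le t^{-\beta}$. Jensen's inequality and $t\to1$ give $\mathbb Eh(Y-y^*)\le\beta$. Rounding preserves the expected norm, so (3) follows. ∎

**A variant that is simple to sample.** Draw independent integers $z[e]$ with probabilities proportional to $e^{-\eta|z[e]|}$. Output $z+f(x-Pz)$, where $f(w)$ is a fixed minimum-norm integer solution of $Py=w$. This takes one minimum cost flow computation.

Replacing $(x,z)$ by $(x+Pb,z+b)$ adds $b$ to the output, so (2) holds. The norm of the output is at most $\|x\|_G+2\|z\|_1$, and $\mathbb E|z[e]|=1/\sinh\eta\le1/\eta$. So (3) holds with $m$ in place of $\beta$. On square grids and on graphs of minimum degree at least 3, we have $m\le4\beta$.

**Example 4.1.** On a cycle, every spanning tree has stretch $k$, so the reduction of [7] turns $\epsilon$ into $k\epsilon$. Since $\beta=1$, the lift $K_{\epsilon/10}$ turns $\epsilon$ into $1.1\epsilon$ and adds at most $20/\epsilon$ records in expectation, whatever the length of the cycle.

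## 5. Blowfish Private Mechanisms

Haney et al. report knowing no data dependent mechanism for the two-dimensional grid policy. By Theorems 4.2 and 4.5, any differentially private algorithm, such as DAWA [14], can be run on the lifted database under any connected policy. We give one case with a provable gain in error.

We use the following result of Fitzsimons [6, Theorem 1.1]. Consider $q$ queries with values in $[-1,1]$, a domain of size $T$, and databases of exactly $N$ records. There is a mechanism, $\epsilon$-differentially private under replacement of one record, that estimates the $q$ query sums with expected maximum error $O\big(\sqrt{N\log(2T)\log(2q)/\epsilon}\big)$.

**Theorem 5.1.** *Let $W$ consist of $q$ linear queries, each changing by at most 1 between Blowfish neighbors. On databases of at most $n$ records, some $(\epsilon,G)$-Blowfish private mechanism has expected maximum error*
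$$O\Big(\log k\,\sqrt{nD\log(2q)/\epsilon}\Big).$$

*Proof.* Use Theorem 4.5 with $\gamma=1$ and privacy parameter $\epsilon_0=\epsilon/(C\log k)$. By (1), the lifted database has at most $N=2nD$ records. Pad it to exactly $N$ records with a dummy value on which all queries vanish, and order the records at random. The entries of $WP$ lie in $[-1,1]$, so the cited mechanism applies with $T=2m+1$ and parameter $\epsilon_0$. This gives the error bound.

Two vectors $y,y'$ of norm at most $N$ give padded databases that differ by at most $\|y-y'\|_1$ replacements. On these vectors, the probability of any output event is therefore identically zero or $\epsilon_0$-smooth. Privacy follows from (4). ∎

The entries of $W$ can be as large as $D$, so applying the cited result directly to $W$ gives $O\big(D\sqrt{n\log k\log(2q)/\epsilon}\big)$. Theorem 5.1 improves this bound by a factor $\sqrt{D/\log k}$. On a square grid, that factor is of order $k^{1/4}/\sqrt{\log k}$.

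## 6. Conclusions

Cycles in a policy graph do not separate Blowfish privacy from differential privacy in the error that can be achieved. They only impose a trade-off, for black-box transformations, between the privacy parameter and the size of the transformed database. We have not closed the factor 2 between (3) and (5), and we do not claim that the dependence on $\gamma$ in Theorem 4.5 is optimal. The lossless statement, Theorem 4.2(c), uses a limit and does not by itself give an algorithm.

## Appendix A. Proofs from Section 4.2

### A.1 Proof of Lemma 4.4

Suppose (4) holds. Let $p(y)$ be the probability of an event under an $(\epsilon,\delta)$-differentially private mechanism. Then $F=p+\delta/(e^\epsilon-1)$ satisfies $F(y)\le e^\epsilon F(y')$ for neighbors $y,y'$. So $F$ is identically zero or $\epsilon$-smooth. Substituting it into (4) gives both privacy claims.

Conversely, let $K$ be sound and let $F$ be $\epsilon$-smooth. For $T>0$, the function $p=\min(F,T)/(2T)$ is $\epsilon$-smooth and at most $1/2$. For neighbors $y,y'$,
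$$p(y)-p(y')\le(e^\epsilon-1)p(y')\le(e^\epsilon-1)(1-p(y)),$$
so $1-p(y')\le e^\epsilon(1-p(y))$. Hence releasing one bit with mean $p(y)$ is $\epsilon$-differentially private. Soundness gives (4) for $\min(F,T)$. Let $T\to\infty$. ∎

### A.2 Proof of Theorem 4.5

Each record is joined to the root by a walk through random landmarks, one for each distance scale. Put
$$\kappa=k+1,\qquad s=2+8/\gamma,\qquad A=6(s+3),\qquad I=\lceil\log_2\kappa\rceil,$$
and let $r_i=2^i$ for $0\le i\le I$. Write $B(v,t)$ for the closed ball of radius $t$ in $G$.

**Landmarks.** For a vertex $v$, define a distribution $\mu_i^v$ on $V$ as follows.

- At a *fine* scale, where $A\epsilon r_i\le1$, choose $t$ uniformly from $\{r_i,\dots,2r_i-1\}$. Then choose a uniform vertex of $B(v,t)$.
- At a *coarse* scale, where $A\epsilon r_i>1$, put $\lambda_i=A\epsilon+\ln(2\kappa)/r_i$. Choose $u$ with probability proportional to $w_v(u)=e^{\lambda_i(r_i-d(u,v))_+}-1$.

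In both cases the support lies in $B(v,2r_i-1)$.

**Lemma A.1.** *For adjacent $v,v'$ there are $\theta_0,\dots,\theta_I\ge0$ with $\sum_i\theta_i=O(A\epsilon\log k)$ and the following property. If $\Phi:B(v,2r_i)\to(0,\infty)$ satisfies $\max\Phi\le e^{A\epsilon r_i}\min\Phi$, then*
$$\mathbb E_{\mu_i^{v'}}\Phi\le e^{\theta_i}\,\mathbb E_{\mu_i^v}\Phi .$$

*Proof.* Consider a fine scale, and let $n_t=|B(v,t)|$. Both $B(v,t)$ and $B(v',t)$ contain $B(v,t-1)$ and lie inside $B(v,t+1)$. Their uniform distributions are therefore within total variation distance
$$1-n_{t-1}/n_{t+1}\le\ln(n_{t+1}/n_{t-1}).$$
So $\mu_i^v$ and $\mu_i^{v'}$ are within distance $\sigma_i/r_i$, where $\sigma_i=\sum_{t=r_i}^{2r_i-1}\ln(n_{t+1}/n_{t-1})$. Since $\max\Phi-\min\Phi\le2A\epsilon r_i\min\Phi$, we may take $\theta_i=2A\epsilon\sigma_i$. The sums telescope, giving $\sum_i\sigma_i\le2\ln\kappa$.

At a coarse scale, $w_{v'}+1\le e^{\lambda_i}(w_v+1)$ pointwise. Hence
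$$\sum_u w_{v'}(u)\Phi(u)\le e^{\lambda_i}\sum_u w_v(u)\Phi(u)+(e^{\lambda_i}-1)\kappa\max\Phi .$$
Also $w_v(v)=2\kappa e^{A\epsilon r_i}-1\ge\kappa e^{A\epsilon r_i}$, so $\kappa\max\Phi\le w_v(v)\Phi(v)$. It follows that
$$\sum w_{v'}\Phi\le(2e^{\lambda_i}-1)\sum w_v\Phi\le e^{2\lambda_i}\sum w_v\Phi .$$
The same argument with $\Phi=1$ and $v,v'$ exchanged gives $\sum w_v\le e^{2\lambda_i}\sum w_{v'}$. We may therefore take $\theta_i=4\lambda_i$. Over the coarse scales $\sum1/r_i\le2A\epsilon$, so these scales contribute at most $4A\epsilon(I+1)+8A\epsilon\ln(2\kappa)$. ∎

**The lift.** For vertices $a,a'$, let $\pi(a,a')\in\mathbb Z^E$ be the signed indicator of a fixed shortest path from $a$ to $a'$. Then $P\pi(a,a')=\mathbf 1_{a'}-\mathbf 1_a$.

Given $v$, set $u_{-1}=a_{-1}=v$ and draw $u_i\sim\mu_i^v$ independently for $0\le i\le I$. Put $a_i=\bot$ if $d(u_i,\bot)\le sr_i$, and $a_i=u_i$ otherwise. Note that $a_I=\bot$ always. Define
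$$Y_v=\sum_{i=0}^I\pi(a_i,a_{i-1}),$$
so that $PY_v=\mathbf 1_v$. Let $K(x)$ be the sum of independent copies of $Y_v$, one for each record $v$ of $x$.

**Size.** We have $d(u_i,u_{i-1})\le3r_i$. If $a_i=\bot$ for some $0\le i<I$, then $d(u_{i+1},\bot)\le(s+6)r_i\le sr_{i+1}$, so $a_{i+1}=\bot$ too.

Let $j\ge0$ be the first index with $a_j=\bot$. If $j=0$, then $\|Y_v\|_1=d(v,\bot)$. Otherwise,
$$sr_{j-1}<d(u_{j-1},\bot)\le d(v,\bot)+2r_{j-1},$$
so $8r_{j-1}<\gamma\,d(v,\bot)$. The triangle inequality through $v$ now gives
$$\|Y_v\|_1\le d(v,\bot)+2\sum_{i=0}^{j-1}d(v,u_i)\le d(v,\bot)+8r_{j-1}\le(1+\gamma)\,d(v,\bot).$$
By (1), this proves the size bound. In particular, $Y_\bot=0$.

**Soundness.** Let $v,v'$ be adjacent. Regard the walk as a function of $(u_{-1},\dots,u_I)$, where $u_{-1}\in\{v,v'\}$ and $u_i\in B(v,2r_i)$. This domain contains the supports of both landmark sequences.

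On this domain $d(u_i,u_{i-1})\le3r_i$, and hence $d(a_i,a_{i-1})\le(s+3)r_i$. Indeed, if both landmarks are replaced by $\bot$ the distance is zero, and otherwise at most one is moved, by at most $sr_i$.

Changing one $u_i$ with $i\ge0$ affects at most two paths. It therefore changes the walk by at most $2(s+3)(r_i+2r_i)=Ar_i$ in $L_1$. Changing $u_{-1}$ changes it by at most $A$.

Let $F$ be $\epsilon$-smooth. First replace $u_{-1}=v'$ by $v$, which costs a factor of at most $e^{A\epsilon}$. Then replace $\mu_i^{v'}$ by $\mu_i^v$, one scale at a time. With the other landmarks fixed, the value of $F$ as a function of $u_i$ satisfies the hypothesis of Lemma A.1. Therefore
$$\mathbb EF(Y_{v'})\le\exp\Big(A\epsilon+\sum_i\theta_i\Big)\,\mathbb EF(Y_v),$$
and the exponent is $O(\gamma^{-1}\epsilon\log k)$.

Neighboring databases differ by moving one record along an edge, where an absent record is placed at $\bot$. Conditioning on the other records' walks only translates $F$. So (4) holds, and Lemma 4.4 completes the proof. ∎

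## Appendix B. Proofs from Section 4.3

We use two elementary facts. First, a circulation $c$ is a nonnegative combination of simple cycles whose signs agree with those of $c$. Hence $c$ vanishes on bridges, and on other edges
$$\|c\|_1\ge g_e\,|c[e]|.\tag{6}$$
Second, if $PR=I$ then $\operatorname{tr}(RP)=\operatorname{tr}(PR)=k$, so
$$\sum_e(\mathbf 1_e-RP\mathbf 1_e)[e]=\beta.\tag{7}$$
Each vector $\mathbf 1_e-RP\mathbf 1_e$ is a circulation.

If the means $f_v=\mathbb EK(\mathbf 1_v)$ of a lift exist, then $R\mathbf 1_v=f_v-f_\bot$ defines a right inverse of $P$. It satisfies $RP\mathbf 1_e=f_v-f_u$ for $e=(u,v)$.

### B.1 Proof of Theorem 4.6

Fix an edge $e$ on a cycle and put $\tau_e=1/(\epsilon(g_e-2))$. Call $H:\mathbb Z\to(0,\infty)$ a *test* if $\ln H$ is $(1/\tau_e)$-Lipschitz. Translates of tests are tests. The next lemma shows that a mechanism can spend all of $\epsilon$ on distinguishing two neighbors and still examine the coordinate $e$.

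**Lemma B.1.** *For neighbors $x$ and $x'=x+Pb$ and every test $H$,*
$$\mathbb EH\big((K(x')-b)[e]\big)\le e^\eta\,\mathbb EH\big(K(x)[e]\big).$$

*Proof.* For integer $y$ with $Py=x$, define $F(y)=H(y[e])$ and $F(y+b)=e^\epsilon H(y[e])$. Take two such vectors $y,y'$ and let $c=y-y'$. Then
$$|\ln H(y[e])-\ln H(y'[e])|\le\epsilon(g_e-2)|c[e]|\le\epsilon\|c\|_1$$
by (6). This gives smoothness for the pairs $(y,y')$ and $(y+b,y'+b)$.

For the pair $(y+b,y')$, it suffices to show $\|c+b\|_1\ge1+(g_e-2)|c[e]|$. If $c[e]=0$, this holds because $c+b$ is a nonzero integer vector. Otherwise $|c[e]|\ge1$, and it follows from $\|c+b\|_1\ge g_e|c[e]|-1$.

So $F$ is $\epsilon$-smooth. Extend it to $\mathbb Z^E$, apply (4) and cancel $e^\epsilon$. ∎

Suppose $\eta=0$. Move a single record around a cycle that traverses $e$ backwards, and apply the lemma at each step. For the starting vertex $v$ this gives
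$$\mathbb EH(K(\mathbf 1_v)[e]+1)\le\mathbb EH(K(\mathbf 1_v)[e]).$$
That is false for the bounded, strictly increasing test $H(t)=\exp(\arctan(t)/\tau_e)$. Hence $\eta>0$.

To prove (5), we may assume $\mathbb E\|K(0)\|_1<\infty$. For any vertex $w$, apply the lemma along the shortest path $\pi(\bot,w)$, using translates of $H(t)=2\tau_e+|t|$. This gives
$$2\tau_e+\mathbb E\big|(K(\mathbf 1_w)-\pi(\bot,w))[e]\big|\le e^{\eta D}\big(2\tau_e+\mathbb E|K(0)[e]|\big).\tag{8}$$
Coordinates on bridges are deterministic, so all the means $f_w$ exist.

Now write $e=(u,v)$ and set
$$U=(K(\mathbf 1_u)-\pi(\bot,u))[e],\qquad U'=(K(\mathbf 1_v)-\pi(\bot,u))[e]-1 .$$
Lemma B.1, applied in both directions, gives $|\mathbb EH(U)-\mathbb EH(U')|\le(e^\eta-1)\mathbb EH(U)$ for the tests $H(t)=\tau_e+t_+$ and $H(t)=\tau_e+t_-$. The difference of these tests is $t$. Combining with (8),
$$\begin{aligned}1-(f_v-f_u)[e]=\mathbb EU-\mathbb EU'&\le(e^\eta-1)(2\tau_e+\mathbb E|U|)\\&\le(e^\eta-1)e^{\eta D}\big(2\tau_e+\mathbb E|K(0)[e]|\big).\end{aligned}$$
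Sum over all edges on cycles. By (7), to which bridges contribute zero, the left sides add up to $\beta$. This proves (5).

The bound $\Gamma\le m/(g-2)$ is immediate. For the other bound, let $\Pi$ be the orthogonal projection onto the circulations, and let $c$ be a shortest cycle through $e$. By Cauchy–Schwarz, $1=\langle c,\Pi\mathbf 1_e\rangle^2\le g_e\Pi_{ee}$. Hence $\Gamma\le\sum_e3/g_e\le3\operatorname{tr}\Pi=3\beta$. ∎

### B.2 Proof of Theorem 4.7

**(a)** Write $S=S(K)$. The means of $K$ define a right inverse of $P$, so some edge $(u,v)$ has $\|f_v-f_u\|_1\ge\rho(G)$. Let $\sigma$ be the sign vector of $f_v-f_u$. The function $F(y)=1/\epsilon+(S+\langle\sigma,y\rangle)_+$ is $\epsilon$-smooth, and it is affine on $\{\|y\|_1\le S\}$. By (4),
$$\rho(G)\le\mathbb EF(K(\mathbf 1_v))-\mathbb EF(K(\mathbf 1_u))\le(e^{\epsilon'}-1)(1/\epsilon+2S).$$

**(b)** In this part, implicit constants depend only on $G$. Fix $R$ attaining $\rho(G)$ and let $Y_v=\mathrm{rnd}(R\mathbf 1_v)$, so that $Y_\bot=0$. Let $c_1,\dots,c_\beta$ be the fundamental cycles of a spanning tree, which form a basis of the lattice of integer circulations. Put
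$$Z=\sum_j(J_j+J_j')c_j,$$
where the $J_j,J_j'$ are independent and uniform on $\{1,\dots,N\}$. Let $K(x)$ be $Z$ plus an independent copy of $Y_v$ for each record $v$. Then $S(K)=O(N)$.

For adjacent $u,v$, draw $\xi=\mathrm{rnd}(R\mathbf 1_v-R\mathbf 1_u)$ independently. Then $\mathbb E\|\xi\|_1\le\rho(G)$ and $\|\xi\|_1=O(1)$. The vectors $Y_v$ and $Y_u+\xi$ are bounded integer solutions of $Py=\mathbf 1_v$ with the same mean.

We claim that $Y_v+Z$ and $Y_u+\xi+Z$ are within total variation distance $O(N^{-2})$. Fix an integer solution $y_0$ and a function $\phi$ with values in $[0,1]$. For $t\in\mathbb Z^\beta$, let
$$\Psi(t)=\mathbb E\,\phi\Big(y_0+\sum_jt_jc_j+Z\Big).$$
A forward difference $\Delta_j$ of an average over $J_j$ telescopes to two terms of weight $1/N$. Using two distinct uniform variables, we get $|\Delta_i\Delta_j\Psi|\le4/N^2$ for all $i,j$, including $i=j$. Summing along a lattice path gives
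$$\Big|\Psi(t)-\Psi(0)-\sum_jt_j\Delta_j\Psi(0)\Big|\le\frac{4\|t\|_1^2}{N^2}.$$
The affine part has the same expectation under $Y_v$ and $Y_u+\xi$, which proves the claim.

Now let $\epsilon\le1/N$ and let $F$ be $\epsilon$-smooth. Both vectors in the claim lie in a ball of radius $O(N)$, on which $\max F-\min F\le O(\epsilon N)\min F$. Hence
$$\begin{aligned}\mathbb EF(Y_v+Z)&\le(1+O(\epsilon/N))\,\mathbb EF(Y_u+\xi+Z)\\&\le(1+O(\epsilon/N))\,\mathbb Ee^{\epsilon\|\xi\|_1}\,\mathbb EF(Y_u+Z)\\&\le e^{\epsilon(\rho(G)+O(1/N))}\,\mathbb EF(Y_u+Z).\end{aligned}$$
Choose $N$ so large that the exponent is at most $L\epsilon$. Conditioning on the other records gives (4) for all $\epsilon\le1/N$.

**(c)** Let $PR=I$. By (7), for some edge $e$ the circulation $c=\mathbf 1_e-RP\mathbf 1_e$ has $c[e]\ge\beta/m$. By (6),
$$\|RP\mathbf 1_e\|_1\ge1-c[e]+(g-1)c[e]\ge1+(g-2)\beta/m .\qquad∎$$
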